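# The Value of Three Unknown Treatments for the Inference of Interaction Networks in Discrete Gibbs Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Here, we determine when treatments with unknown effects help to infer the network of an Ising model, or of any Gibbs measure with a finite alphabet and bilinear two-body interactions. In a Gaussian chain graph, such treatments add no information about the network. We show that in the discrete case they remove the exponential dependence on the interaction strength $\lambda$ that is unavoidable with observational data. A sample size polynomial in $\lambda$ suffices for every network if and only if every three columns of the effect matrix are linearly independent, whether or not that matrix is known. Thus, three generic treatments suffice for networks of any size, and no two treatments do. Random doses and node-wise regression attain the polynomial bound. We also find the minimax dependence on $\lambda$ and on the accuracy $\epsilon$. For fixed designs it is $\lambda/\epsilon^2$ with known effects and $\lambda^3/\epsilon^2$ with unknown effects. For sequential designs it is $\log\lambda+1/\epsilon^2$ and $\lambda^2/\epsilon^2$, respectively.

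## 1 Introduction

### 1.1 Background

Many biological networks are observed through discrete responses: a taxon is present or absent, a neuron fires or is silent. The usual model for such data is the auto-logistic, or Ising, model (Besag, 1974). Its network can be estimated from a number of samples that is logarithmic in the number $k$ of nodes (Ravikumar et al., 2010; Bresler, 2015; Vuffray et al., 2016). The obstacle is the total interaction strength $\lambda$ at a node. General guarantees for accuracy $\epsilon$ require about $e^{O(\lambda)}\epsilon^{-4}\log k$ samples (Klivans and Meka, 2017; Wu et al., 2019), and exponential growth in $\lambda$ is necessary (Santhanam and Wainwright, 2012).

Choosing which nodes to observe does not remove this growth (Scarlett and Cevher, 2017), and observing dynamics reduces the exponent (Dutt et al., 2021). Better bounds hold when the couplings are random (Gaitonde and Mossel, 2024; Chandrasekaran and Klivans, 2024).

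The work closest to ours is that of Jiang et al. (2019), who allow a known field to be applied to each node separately. They obtain nearly constant sample sizes for two spins and for a chain, and large numerical gains on other networks. They leave general bounds open, along with the case of limited or imprecise perturbations. Known strong fields have also been used to learn translation-invariant quantum magnets from dynamical measurements (Paul et al., 2026).

A biologist rarely has such control. She has a few treatments, such as antibiotics or nutrients, and each acts on many nodes in an unknown way.

### 1.2 The discrete chain graph model

Let $\mu$ be a known probability distribution whose support is a set of $q\ge2$ real numbers, rescaled so that the smallest is $-1$ and the largest is $1$. Given the doses $x\in\mathbb R^p$ of $p$ treatments, the $k\ge3$ responses have the law

$$
P(Y=y\mid x)\ \propto\ \exp\Big\{\sum_{i<j}J_{ij}y_iy_j+\sum_i(h_i+b_i^Tx)\,y_i\Big\}\prod_i\mu(y_i). \tag{1}
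$$

The parameter of interest is the symmetric matrix $J$, which has zero diagonal. The baseline fields $h$ and the effect matrix $B=(b_1,\dots,b_k)\in\mathbb R^{p\times k}$ are nuisance parameters. The case $q=2$ is the Ising model.

For $\lambda\ge1$ and $d\ge1$, let $\Theta(\lambda,d)$ be the set of networks $(J,h)$ in which every node has at most $d$ neighbors and

$$
|h_i|+\sum_j|J_{ij}|\le\lambda\quad\text{for all }i.
$$

We write $\Theta(\lambda)$ when the degree is unrestricted. A design is *fixed* if all doses are chosen, possibly at random, before any response is seen. It is *sequential* if each dose may depend on earlier samples.

Gaussian single-site laws in (1) give the Gaussian chain graph. For that model, Shen and Solís-Lemus (2021) showed that under flat or conjugate priors the Laplace-approximated posterior precision of the network does not depend on the design. Under the other priors they consider, the gain is limited by prior knowledge of $B$. They asked whether such knowledge is also needed in a general Gibbs measure with two-body interactions.

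We answer this question for the models (1). Prior knowledge of $B$ is not needed for an exponential gain, and we characterize the treatments that give such a gain. To our knowledge, a bound polynomial in $\lambda$ for arbitrary networks had not been established even with known fields.

### 1.3 Motivating Example: Three binary responses

Take three Ising responses with $h=0$ and all couplings equal to $-\lambda/2$. Suppose that there are two treatments and that $b_1+b_2+b_3=0$. At every dose, each of the two unanimous states has probability at most $e^{-2\lambda}$. On the other six states, $y_1y_2+y_1y_3+y_2y_3=-1$. The common value of the couplings is therefore almost invisible, even if $B$ is known.

Now add a third treatment that makes $B$ invertible. Strong doses can hold $Y_3$ at $1$ and $Y_2$ at either sign. The doses at which $Y_1$ is a fair coin then lie on two parallel planes,

$$
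b_1^Tx+J_{13}\pm J_{12}=0 .
$$

These planes are $2|J_{12}|/|b_1|$ apart, and the transition of $Y_1$ across either one has width proportional to $1/|b_1|$. Both lengths can be measured, and their ratio does not involve $B$. We will show that three treatments support this measurement for every pair of nodes in a network of any size.

### 1.4 Structure of the paper

In Section 2, we introduce the condition on $B$ and give guarantees for random and sequential designs. We then show that the condition is necessary and compute the value of knowing $B$. Section 3 discusses open questions and practical advice. The proofs are in the Appendix.

## 2 Experimental Design under Unknown Treatment Effects in a Gibbs Measure

Throughout, $c$ and $C$ are positive constants that depend only on $\mu$ and may change between lines. The Euclidean norm is $|\cdot|$.

### 2.1 Separation of the Treatment Effects

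We choose the unit of dose so that $|b_i|\le1$ for all $i$, and define the *separation*

$$
\gamma(B)=\min_{i,j,l\ \text{distinct}}\operatorname{dist}\big(b_l,\operatorname{span}(b_i,b_j)\big).
$$

It is positive exactly when every three columns of $B$ are linearly independent. For $\gamma\in(0,1]$, let $\mathcal B(\gamma)$ be the set of such matrices with $\gamma(B)\ge\gamma$. When we call $B$ *unknown*, a procedure may use the bounds $\lambda,d,\gamma$ and nothing else about the parameters.

Suppose that the columns are independent uniform unit vectors and $p\ge3$. Each distance above is then at most $t$ with probability $t^{p-2}$. Hence $\gamma(B)\ge(\delta/k^3)^{1/(p-2)}$ with probability at least $1-\delta$. Three random treatments have inverse-polynomial separation, and $O(\log k)$ of them have constant separation.

### 2.2 Random Design

Let $A(\eta)=\log\sum_y\mu(y)e^{\eta y}$. Given the dose and the other responses, $Y_i$ has the law $\mu_\eta(y)=\mu(y)e^{\eta y-A(\eta)}$, where $\eta$ is the local field

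$$
\eta_i=h_i+b_i^TX+\sum_jJ_{ij}Y_j .
$$

We draw independent doses $X_1,\dots,X_n\sim N(0,R^2I_p)$. For each node $i$, we minimize

$$
\mathcal L(\tilde h,\tilde b,\tilde J)=\frac1n\sum_{t=1}^n\big\{A(\tilde\eta_t)-Y_{ti}\tilde\eta_t\big\},\qquad \tilde\eta_t=\tilde h+\tilde b^TX_t+\tilde J^TY_{t,-i}, \tag{2}
$$

subject to $|\tilde h|+\|\tilde J\|_1\le\lambda$ and $|\tilde b|\le1$. The minimizing $\tilde J$ is row $i$ of $\hat J$. This is a convex program. In the Ising case it is logistic regression with the doses as additional covariates.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$ and $\Lambda=p+\log(k/\delta)$, and let $B\in\mathcal B(\gamma)$ be unknown. There are constants $C_2,C$ such that, in each case below, with probability at least $1-\delta$,*

$$
|\hat J_{ij}-J_{ij}|\le\epsilon\max(1,|J_{ij}|)\quad\text{for all }i\ne j. \tag{3}
$$

*(a) The network is in $\Theta(\lambda)$, the dose scale is $R=C_2\lambda^2/(\gamma\epsilon)$, and*

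$$
n\ge C\gamma^{-4}(\lambda/\epsilon)^7\Lambda .
$$

*(b) The network is in $\Theta(\lambda,d)$, the vector $\tilde J$ in (2) is restricted to at most $d$ nonzero entries, $R=C_2d\lambda/\gamma$, and*

$$
n\ge C\gamma^{-4}d^7\min(q^d,\lambda)\,\frac{\lambda\Lambda}{\epsilon^2}.
$$

*If $B$ is known and we set $\tilde b=b_i$, the right side of (3) can be replaced by $\epsilon$.*

Running the procedure at accuracy $\epsilon/\lambda$ turns (3) into additive error $\epsilon$. If all nonzero couplings have size at least $\alpha\le1$, then taking $\epsilon=\alpha/3$ and thresholding at $\alpha/2$ recovers the graph.

**Remark 1.** The term $p$ in $\Lambda$ can be removed. Let $\Pi$ be an $m\times p$ matrix with independent $N(0,4/(9m))$ entries, where $m=\lceil C\log(k/\delta)\rceil$. With probability at least $1-\delta$, we have $|z|/2\le|\Pi z|\le|z|$ on any given family of $k^3$ three-dimensional subspaces (Baraniuk et al., 2008, Lemma 5.1). Doses of the form $\Pi^Tx'$ therefore act as $m$ treatments with effect matrix $\Pi B\in\mathcal B(\gamma/2)$.

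At constant separation, part (a) thus replaces the observational factor $e^{O(\lambda)}$ by a polynomial and keeps the logarithmic dependence on $k$.

### 2.3 Sequential Design

A sequential design can search for the doses at which a node switches. This nearly eliminates the dependence on $\lambda$ and $\gamma$.

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $\ell=\log(kp/\gamma)$. There is a sequential procedure with*

$$
n\le C\ell\,\big\{kp+k^2(\ell+\log\lambda+\epsilon^{-2})\big\}
$$

*that attains (3) with probability at least $0.9$ for every network in $\Theta(\lambda)$ and every unknown $B\in\mathcal B(\gamma)$. Its doses have norm at most $(kp/\gamma)^C(\lambda+\log(1/\epsilon))$. If $B$ is known, the right side of (3) can be replaced by $\epsilon$.*

**Remark 2.** The factor $k^2$ is necessary for three treatments. If $p=3$ and $\lambda\ge Ck^5$, then attaining (3) on $\Theta(\lambda)$ with $\epsilon=1/3$ and probability $0.9$ requires $n\ge ck^2$, for every $B$ (Appendix A6).

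### 2.4 Two Treatments, Weak Doses and Specific Experiments

The next bounds hold for all sequential procedures that know $B$ and succeed with probability at least $0.9$.

**Theorem 3.** *(a) Let $B$ be arbitrary and let doses be restricted to $|x|\le R$. Estimating all couplings on $\Theta(\lambda,2)$ to additive error $\epsilon\le\lambda/12$ requires*

$$
n\ge c\,\epsilon^{-2}\exp\{c\lambda-2\gamma(B)R\}.
$$

*If $\gamma(B)=0$, then $n\ge c\,\epsilon^{-2}e^{c\lambda}$ even with unrestricted doses.*

*(b) Let $k\ge4$. Suppose that $p\le2$, or that every permitted dose has at most two nonzero entries in $B^Tx$. Then $\Theta(\lambda,3)$ contains two networks with different graphs, and with all nonzero couplings of size at least $\lambda/8$, that take $n\ge ce^{c\lambda}$ samples to distinguish.*

Theorems 1 and 3 give the following characterization.

**Corollary 1.** *Fix $B$ and $\epsilon$. All networks in $\Theta(\lambda)$ can be estimated to error $\epsilon$ from a number of samples polynomial in $\lambda$ if and only if every three columns of $B$ are linearly independent. The condition is the same for known and unknown $B$, and for fixed and sequential designs.*

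Theorem 3(a) also shows that doses of order $\lambda/\gamma$ are necessary. For fixed $d$ and $p$, this is the typical size of the doses in Theorem 1(b).

### 2.5 Information Bound under Unknown Effects

Let $n^*$ be the smallest sample size with which some procedure attains $\max_{i\ne j}|\hat J_{ij}-J_{ij}|\le\epsilon$ with probability at least $0.9$, for all networks in $\Theta(\lambda,d)$ and all $B\in\mathcal B(\gamma)$.

**Theorem 4.** *Let $\epsilon\le1/12$ and suppose that $\mathcal B(2\gamma)$ is nonempty. Then $n^*$ has the following order.*

| | $B$ known | $B$ unknown |
|---|---|---|
| Fixed design | $\lambda\,\epsilon^{-2}\log k$ | $\lambda^3\epsilon^{-2}\log k$ |
| Sequential design | $\log\lambda+\epsilon^{-2}$ | $\lambda^2\epsilon^{-2}$ |

*The upper and lower bounds agree up to factors depending on $(\mu,d,\gamma)$ in the first row, and on $(\mu,k,p,\gamma)$ in the second.*

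*With a fixed design, recovering the graph when all nonzero couplings have size at least $\alpha\le1/4$ takes of order $\lambda\alpha^{-2}\log k$ samples, whether or not $B$ is known.*

The factor $\lambda^2$ between the columns comes from one direction in parameter space, in which couplings, fields and effects are multiplied by a common factor. For a pair of nodes, one sample carries bounded information about this factor, whatever the dose. Determining it to accuracy $\epsilon/\lambda$ therefore takes of order $\lambda^2/\epsilon^2$ informative samples. The graph does not depend on this factor.

## 3 Discussion

For the models (1), the separation of $B$ decides whether experiments reduce the worst-case sample size from exponential to polynomial. Knowledge of $B$ changes only the degree of the polynomial.

**Connections to the Gaussian case.** A Gaussian mean responds linearly at every dose, so the dose response can be absorbed into the unknown effects. This is the collinearity described by Shen and Solís-Lemus (2021). A discrete response saturates, and the resulting step in its neighbors' fields cannot be imitated by a linear effect. Only the common scale remains hard to determine, and Theorem 4 gives its cost.

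Driving all but one agent to an extreme is familiar in econometrics as identification at infinity (Tamer, 2003; see also Fox and Lazzati, 2017). Those arguments use regressors known to be specific to each agent. Here, three shared regressors with unknown coefficients serve all nodes.

**Future directions.** We do not claim that the exponent 7 in Theorem 1 is sharp, and we have not determined the best dependence on $k$ for sequential designs on sparse networks. It is natural to ask whether $r+1$ treatments are the threshold for $r$-body interactions. Our results also assume that treatments act linearly on the fields over the whole dose range. Nonlinear effects and unbounded counts need other arguments.

**Practical advice for domain scientists.** When responses are discrete and strongly coupled, an experimenter should combine at least three treatments whose effects differ across nodes. The doses should vary independently and be large enough to override the interactions. Calibrating the treatments beforehand does not improve the order of the sample size for finding edges with a fixed design. It does help in measuring large couplings to a small absolute error. Experiments that perturb only one or two nodes at a time can be exponentially less efficient than uncalibrated mixtures.

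## A1 Pinning of the responses under a random design

Let $c_0$ be the smallest gap in the alphabet and let $C_0=1/\min\{\mu(1),\mu(-1)\}$. Comparing each value with $s\in\{\pm1\}$ gives

$$
P(Y_l\ne s\mid X,Y_{-l})\le C_0e^{-c_0s\eta_l}\le C_0e^{-c_0(s\,b_l^TX-\lambda)}. \tag{A1}
$$

In A1–A3, we fix a node $i$ and write $\eta=\eta_i$. We take $X\sim N(0,R^2I_p)$ and let $Z$ be the projection of $X/R$ onto $b_i^\perp$. Put $L=C_1\lambda$, where $C_1\ge1$ is large enough that $C_0e^{-c_0(L-\lambda)}\le1/4$. We assume that

$$
\tau:=\frac{\lambda}{\gamma R}\le\frac{c_1}{\min(d,\lambda)} \tag{A2}
$$

for a sufficiently small constant $c_1\le1$. The constants $C$ in the next two propositions do not depend on $c_1$.

Let $I=\{i\}$ or $I=\{i,j\}$. Set $U=(b_m^TX)_{m\in I}$, and let $W$ be the projection of $X$ onto $\{b_m:m\in I\}^\perp$. Then $U$ and $W$ are independent and determine $X$. For $l\notin I$, put $s_l=\operatorname{sign}(b_l^TW)$. We call $\{\|U\|_\infty\le2L\}$ the *window*.

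**Proposition 1.** *(i) On the window, $U$ has density at least $cR^{-|I|}$, and $|Z-W/R|\le C\tau$.*

*(ii) For every vector $\Delta$, there is a set of good values of $W$, of probability at least $0.95$, with the following property. If $W$ is good and $U$ is in the window, then with probability at least $3/4$ given $X$,*

$$
\Big|\sum_{l\notin I}J_{il}(Y_l-s_l)\Big|\le\frac18,\qquad\Big|\sum_{l\notin I}\Delta_l(Y_l-s_l)\Big|\le C\tau\|\Delta\|_1. \tag{A3}
$$

*Proof.* The vectors of the basis dual to $(b_m)_{m\in I}$ have norm at most $1/\gamma$. On the window, therefore, $|X-W|\le4L/\gamma\le C\tau R$. Projecting onto $b_i^\perp$ gives the bound on $Z$. The Gram determinant of $(b_m)_{m\in I}$ is at most 1, so the density of $U$ is at least $(2\pi R^2)^{-|I|/2}e^{-|X-W|^2/(2R^2)}$. This proves (i).

For $l\notin I$, write $b_l=\sum_{m\in I}\alpha_mb_m+b_l'$, with $b_l'$ orthogonal to these $b_m$. Let $g=|b_l'|\ge\gamma$. The vector $\alpha_mb_m$ is within distance $g$ of the span of $b_l$ and the other column of $I$, if there is one. Hence $|\alpha_m|\le g/\gamma$. On the window this gives

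$$
s_lb_l^TX-\lambda\ge|b_l^TW|-5Lg/\gamma .
$$

By (A1),

$$
P(Y_l\ne s_l\mid X)\le\pi_l(W):=\min\big\{1,\ C_0e^{-c_0(|b_l^TW|-5Lg/\gamma)}\big\}.
$$

Since $b_l^TW\sim N(0,R^2g^2)$, we have $E\pi_l\le(10Lg/\gamma+C)/(Rg)\le C\tau$.

By Markov's inequality, with probability at least $0.95$ both

$$
\sum_{l\notin I}\min(1,|J_{il}|)\pi_l\le C\tau\min(d,\lambda)\quad\text{and}\quad\sum_{l\notin I}|\Delta_l|\pi_l\le C\tau\|\Delta\|_1 .
$$

Call such $W$ good. We apply Markov's inequality again, now given $X$. With probability at least $3/4$, both bounds hold with $\pi_l$ replaced by $1\{Y_l\ne s_l\}$ and $C$ replaced by $8C$. By (A2), the first sum is then at most $1/16$. In particular, every $l$ with $Y_l\ne s_l$ has $|J_{il}|<1$, and (A3) follows. ∎

## A2 Curvature of the node-wise likelihood

We write a candidate in (2) uniquely as

$$
\tilde b=(1+a)b_i+v/R\ \ (v\perp b_i),\qquad\tilde h=(1+a)h_i+a_0,\qquad\tilde J=(1+a)J_{i,-i}+\Delta .
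$$

The coordinates $(a,a_0,v,\Delta)$ are linear in the difference between the candidate and the truth. The error in the local field is

$$
D=\tilde\eta-\eta=a\eta+a_0+v^TZ+\Delta^TY_{-i}.
$$

We identify $D$ with its coordinates. With $\psi(z)=\min(z^2,1)$, define

$$
N(D)=|a|+|a_0|+|v|+\|\Delta\|_1,\qquad Q(D)=R\,E\big[1\{|\eta|\le2\}\,\psi(D)\big].
$$

Restricting to samples with a bounded local field follows Gaitonde and Mossel (2024). In their setting the event is typical and individual couplings are bounded. Here it is rare, and the variation in $Y_j$ is supplied by the design.

**Proposition 2.** *If $Q=Q(D)\le c\lambda/R$, then*

$$
|a_0|+|v|\le C\sqrt Q+2|a|+\|\Delta\|_1, \tag{A4}
$$

$$
|a|+\|\Delta\|_\infty\le C\sqrt{RQ/\lambda}+C\tau\|\Delta\|_1. \tag{A5}
$$

*Proof.* First take $I=\{i\}$, so that $W=RZ$. We have $|a_0+v^TZ|\ge|a_0|+|v|$ with probability at least $0.15$. With probability at least $0.1$, this holds and $W$ is good. Given such $W$, the event

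$$
\Big|h_i+b_i^TX+\sum_{l\ne i}J_{il}s_l\Big|\le1
$$

lies in the window and has probability at least $c/R$. When (A3) also holds, $|\eta|\le2$ and

$$
|D|\ge z:=|a_0|+|v|-2|a|-\|\Delta\|_1 .
$$

Thus $Q\ge c\psi(z_+)$. Since $\lambda/R\le1$, the hypothesis excludes $z\ge1$, and (A4) follows.

Next take $I=\{i,j\}$ and a good $W$. For $s\in\{\pm1\}$, put

$$
\bar\eta=h_i+b_i^TX+J_{ij}s+\sum_{l\notin I}J_{il}s_l,\qquad a_W=a_0+v^TW/R+\sum_{l\notin I}\Delta_ls_l .
$$

Choose signs $s,s'$, depending on $W$, so that $\Delta_js$, $as'$ and $a_W$ are all nonnegative or all nonpositive. Consider the event

$$
s\,b_j^TX\in[L,2L],\qquad s'\bar\eta\in[1/2,1].
$$

Given $W$, this is a rectangle of area $L/2$ inside the window. Its probability is at least $c\lambda/R^2$.

At each point of the rectangle, (A1) and Proposition 1 show that $Y_j=s$ and (A3) hold together with probability at least $1/2$. In that case $|\eta-\bar\eta|\le1/8$, so $|\eta|\le2$, and

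$$
|D-(a\bar\eta+\Delta_js+a_W)|\le|a|/8+C\tau(|v|+\|\Delta\|_1).
$$

By the choice of signs,

$$
|D|\ge z':=\tfrac38|a|+|\Delta_j|-C\tau(|v|+\|\Delta\|_1).
$$

Hence $Q\ge c(\lambda/R)\psi(z'_+)$, and the hypothesis gives $z'\le C\sqrt{RQ/\lambda}$. We bound $|v|$ by (A4) and absorb the resulting term $C\tau|a|$ using (A2). Maximizing over $j$ gives (A5). ∎

## A3 Sample size under the random design

Put $\kappa=\min(q^d,\lambda)/\gamma$ and $r=\sqrt{\kappa R\Lambda/n}$.

**Proposition 3.** *Fix $N_0>0$ and let $n\ge CR\Lambda$. With probability at least $1-\delta/k$, every candidate with $N(D)\le N_0$ whose loss (2) is at most that of the truth satisfies $Q(D)\le CrN_0$.*

*Proof.* The variable $b_i^TX$ is independent of $Z$ and has density at most $1/(\gamma R)$. The difference $\eta-b_i^TX$ takes values in a fixed set $\mathcal V\subset[-\lambda,\lambda]$ of at most $q^d$ points. Therefore

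$$
E\big[e^{-c_0|\eta|/2}\mid Z\big]\le\frac1{\gamma R}\int\max_{z\in\mathcal V}e^{-c_0|u+z|/2}\,du\le\frac{C\kappa}R. \tag{A6}
$$

Let $\xi$ be either $Y_i-A'(\eta)$ or $\sigma1\{|\eta|\le2\}$, where $\sigma$ is an independent random sign. Then $|\xi|\le2$. Given $(X,Y_{-i})$, the variable $\xi$ is centered and, by (A1), has variance at most $Ce^{-c_0|\eta|}$.

Let $\Phi$ consist of the variables $\pm\eta$, $\pm1$, $\pm Y_l$ for $l\ne i$, and $u^TZ$ for $u$ in a $1/2$-net of the unit sphere of size at most $5^p$. For $\phi\in\Phi$ and $m\ge2$, (A6) gives $E|\xi\phi|^m\le m!\,C^m\kappa/R$. Hence $Ee^{s\xi\phi}\le e^{Cs^2\kappa/R}$ for $0\le s\le c$. Since

$$
S:=\frac1{N_0}\sup_{N(D)\le N_0}\Big|\sum_t\xi_tD_t\Big|\le2\max_{\phi\in\Phi}\sum_t\xi_t\phi_t ,
$$

we obtain

$$
Ee^{sS}\le|\Phi|\,e^{Cns^2\kappa/R}\quad\text{for }0\le s\le c. \tag{A7}
$$

Take $s=\sqrt{R\Lambda/(n\kappa)}$. Markov's inequality gives $RS/n\le Cr$, except with probability $\delta/(2k)$.

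We next use symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For i.i.d. $V_t$, a class of functions $f$, and a 2-Lipschitz $\psi$ with $\psi(0)=0$, they give

$$
E\exp\Big(s\sup_f\Big|\sum_t\big\{\psi(f(V_t))-E\psi(f(V_t))\big\}\Big|\Big)\le E\exp\Big(8s\sup_f\Big|\sum_t\sigma_tf(V_t)\Big|\Big).
$$

Apply this to $f=1\{|\eta|\le2\}D$ with $N(D)\le N_0$, and use (A7) for the second choice of $\xi$. Except with probability $\delta/(2k)$, the empirical version $Q_n$ of $Q$ satisfies $|Q_n-Q|\le CrN_0$ on this set.

Finally, $A$ is convex and $A''\ge c$ on $[-3,3]$, so

$$
A(\eta+D)-A(\eta)-A'(\eta)D\ge c\,1\{|\eta|\le2\}\,\psi(D).
$$

If the candidate has loss at most that of the truth, summing over the sample gives

$$
c\,Q_n(D)\le\frac Rn\sum_t\{Y_{ti}-A'(\eta_t)\}D_t\le CrN_0 .\qquad∎
$$

*Proof of Theorem 1.* Take $N_0=11\lambda$ in case (a) and $N_0=\epsilon$ in case (b). Let $\hat D$ correspond to the minimizer, and let $D=\min\{1,N_0/N(\hat D)\}\hat D$. By convexity of the loss, Proposition 3 applies to $D$. If $N(D)<N_0$, then $D=\hat D$. We choose $C_2$ large, which ensures (A2), and we let $\zeta>0$ be a small constant.

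(a) Here $\tau\lambda=\epsilon/C_2$, and the assumed sample size gives $n\ge C\kappa R^3\Lambda/\epsilon^4$. Hence $Q(D)\le\zeta^2\epsilon^2\lambda/R$. The constraint set is convex, so $D$ is feasible and $\|\Delta\|_1\le(2+|a|)\lambda$. By (A5),

$$
|a|+\|\Delta\|_\infty\le C\zeta\epsilon+(C/C_2)\,\epsilon\,(2+|a|).
$$

Thus $|a|+\|\Delta\|_\infty\le\epsilon$. By (A4), $N(D)\le C\sqrt Q+3|a|+2\|\Delta\|_1\le10\lambda<N_0$.

(b) Here $\tau d=1/C_2$, and the assumed sample size gives $n\ge C\kappa d^4R^3\Lambda/(\lambda\epsilon)^2$. Hence $Q(D)\le\zeta^2\epsilon^2\lambda/(d^2R)$. The vector $\Delta$ has at most $2d$ nonzero entries, so the last term of (A5) is at most $\|\Delta\|_\infty/2$. Thus $|a|+\|\Delta\|_\infty\le C\zeta\epsilon/d$. By (A4), $N(D)\le C\zeta\epsilon<N_0$.

In both cases $D=\hat D$ and $|a|+\|\Delta\|_\infty\le\epsilon$. Since $\hat J_{ij}-J_{ij}=aJ_{ij}+\Delta_j$, a union bound over $i$ gives (3). If $\tilde b=b_i$, then $a=0$ and the error is at most $\epsilon$. ∎

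## A4 Sample size under the sequential design

*Proof of Theorem 2.* Put $e_l=b_l/|b_l|$, $\Gamma=20k\sqrt p/\gamma^2$ and $\nu=1/(200\Gamma)$. The unit vectors $e_l$ have separation at least $\gamma$, and $|b_l|\ge\gamma$. In this section, $L$ is the least power of two above $C_3(\lambda+\ell+\log(1/\epsilon))/\gamma$.

We will treat certain responses with $|e_l^Tx|\ge L/2$ as *pinned* at $\operatorname{sign}(e_l^Tx)$. By (A1), the probability that any pinned response deviates during the experiment is at most $nkC_0e^{-c_0(\gamma L/2-\lambda)}$. This is below $0.01$ for large $C_3$. At that cost, we may analyze the experiment in which each sample is conditioned on its pinned responses. If all responses but $Y_i$ are pinned, then $Y_i$ has exactly the law $\mu_\eta$ for the resulting local field $\eta$.

*Step 1: directions of the effects.* Fix $l$ and put $\nu_0=\nu/(4\sqrt p)$. For a unit vector $z$, the dose $Lz/\nu_0$ reveals the sign of $e_l^Tz$ whenever $|e_l^Tz|\ge\nu_0$.

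In any plane, one sample identifies a half circle with $e_l^Tz>-\nu_0$ at one end and $e_l^Tz<\nu_0$ at the other. Bisection preserves this property. After $C\ell$ samples the arc has length at most $\nu_0$, and its ends satisfy $|e_l^Tz|\le2\nu_0$.

We do this $p-1$ times, each time in a plane orthogonal to the vectors already found. A unit vector orthogonal to all of them is within $\nu$ of $\pm e_l$, and one more sample determines the sign. With $Ckp\ell$ samples in total, we obtain $\hat e_l$ with $|\hat e_l-e_l|\le\nu$ for all $l$.

*Step 2: isolating a pair.* Fix $i\ne j$, and let $(f,g)$ be the basis dual to $(e_i,e_j)$. Then $|f|,|g|\le1/\gamma$. There is also a vector $w$ with

$$
|w|\le\Gamma,\qquad e_i^Tw=e_j^Tw=0,\qquad|e_l^Tw|\ge5/\gamma\quad(l\ne i,j).
$$

Indeed, let $w_0$ be a standard Gaussian vector in $\{e_i,e_j\}^\perp$. It has $|e_l^Tw_0|\ge\gamma/(2k)$ for all $l\neq i,j$ with probability at least $0.6$, and $|w_0|\le2\sqrt p$ with probability at least $3/4$. Take $w=10k\gamma^{-2}w_0$.

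The procedure selects vectors $f,g,w$ that obey these norm bounds and satisfy the inner-product relations with $\hat e$ up to error $1/200$. The exact vectors show that such a choice exists. The selected vectors then satisfy the relations with $e$ up to error $1/100$.

We use the doses

$$
x(t,m)=Lw+mLg+tf,\qquad|t|\le L,\quad m\in\{-1,1,3\}.
$$

For $l\ne i,j$, we have $|e_l^Tx-Le_l^Tw|\le4L/\gamma$, so $Y_l$ is pinned at a sign that does not depend on $(t,m)$. Also $|e_j^Tx-mL|\le L/20$, so $Y_j$ is pinned at $\operatorname{sign}(m)$. The local field of node $i$ is therefore

$$
\eta(t,m)=\eta_0+\beta t+\beta'm+J_{ij}\operatorname{sign}(m),\qquad\beta=b_i^Tf\in[\gamma/2,2],
$$

for some constants $\eta_0,\beta'$. Moreover, $\pm\eta(\pm L,m)\ge0.95\gamma L-\lambda>12$.

*Step 3: locating the transition.* For a target $z\in\{0,10\}$, we run a noisy binary search (cf. Karp and Kleinberg, 2007) over the integers $t\in[-L,L]$. We declare $\eta(t,m)>z$ when the mean of $n_1=\lceil C\ell\rceil$ copies of $Y_i$ exceeds $A'(z)$. If $|\eta-z|\ge1$, the Chernoff bound on a wrong declaration is

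$$
\exp\big[-n_1\{A(\eta)-A(z)-A'(z)(\eta-z)\}\big]\le e^{-cn_1|\eta-z|}.
$$

Each integer is queried at most once. The sum of these bounds over all integers is at most $(C/\gamma)e^{-cn_1}\le0.01/k^2$. Outside this event, the search ends at $t$ with $\eta(t,m)<z+1$ and $\eta(t+1,m)>z-1$. Hence $|\eta(t,m)-z|\le3$.

Let $t_{-1},t_1,t_3$ be the outputs for $z=0$ and the three values of $m$. Let $t'$ be the output for $z=10$ and $m=1$.

*Step 4: the estimate.* The four local fields lie in $[-13,13]$. We take $C\ell/\epsilon^2$ new samples at each dose and invert $A'$. By Hoeffding's inequality, all four fields are estimated within $\epsilon/20$, except with probability $0.01/k^2$.

Since $\beta(t'-t_1)=\eta(t',1)-\eta(t_1,1)\ge4$, this gives an estimate $\hat\beta$ with relative error at most $\epsilon/40$. With $T=t_3+t_{-1}-2t_1$, we have

$$
S:=\eta(t_3,3)+\eta(t_{-1},-1)-2\eta(t_1,1)=\beta T-2J_{ij},\qquad|S|\le12 .
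$$

The plug-in estimate $\hat J_{ij}=(\hat\beta T-\hat S)/2$ therefore has error at most

$$
\frac\epsilon{80}\big(2|J_{ij}|+12\big)+\frac\epsilon{10}\le\epsilon\max(1,|J_{ij}|).
$$

If $B$ is known, we use the true $\beta$, and the error is at most $\epsilon/10$. Each pair takes $C\ell(\log L+\epsilon^{-2})$ samples. A union bound over the pairs completes the proof. ∎

## A5 Exponential lower bounds

For a family $P_s(y)\propto e^{H(y)+sg(y)}\prod_i\mu(y_i)$,

$$
\mathrm{KL}(P_t\,\|\,P_0)=\int_0^ts\operatorname{Var}_s(g)\,ds. \tag{A8}
$$

Suppose that this variance is at most $V$ at every permitted dose. By the chain rule, any sequential experiment then has divergence at most $nt^2V/2$. A test with both errors at most $0.1$ needs divergence at least 1, so $n\ge1/(t^2V)$.

*Proof of Theorem 3.* We set $h=0$ and place a network on three or four nodes, leaving the others isolated. Let $u$ be the restriction of $B^Tx$ to these nodes. We will find multilinear quadratics $G,g$ without linear terms, and a number $\rho\ge0$, with two properties:

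1. $|g|\le G$ on the cube. By multilinearity it suffices to check the vertices.
2. For every permitted dose, some vertex $y^*$ has $G(y^*)=0$ and $u^Ty^*\ge\|u\|_1-2\rho$.

Consider the interaction $-\beta G+sg$ with $0\le s\le\beta/2$. Comparison with $y^*$ gives $P_s(y)\le Ce^{2\rho-\beta G(y)/2}$. The alphabet is finite, so $g(y)\ne0$ implies $G(y)\ge c$. We may therefore take

$$
V=Ce^{2\rho-c\beta}. \tag{A9}
$$

Our functions $G$ are cycle inequalities for the cut polytope (Barahona and Mahjoub, 1986). We write them in terms of $z_m=s_my_m$, for signs $s_m$ to be chosen.

(a) Relabel the nodes so that $|\alpha_1b_1+\alpha_2b_2+\alpha_3b_3|=\gamma(B)$ with $\alpha_3=1$. Let $s_m$ be the sign of $\alpha_m$, with either sign if $\alpha_m=0$. Put

$$
g=G=1+z_1z_2+z_1z_3+z_2z_3 .
$$

At a vertex, $G=4$ if $z$ is constant and $G=0$ otherwise.

Take a vertex that maximizes $u^Ty$. If its $z$ is constant, the terms $\alpha_mu_m$ share a sign, so $|u_3|\le|\sum_m\alpha_mu_m|\le\gamma(B)R$. In that case we flip $y_3$. Thus property 2 holds with $\rho=\gamma(B)R$, and with $\rho=0$ for all doses if $\gamma(B)=0$.

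Take $\beta=\lambda/2$ and $t=3\epsilon$. Both networks lie in $\Theta(\lambda,2)$, and an estimate with error $\epsilon$ distinguishes them. The bound follows from (A9).

(b) Put

$$
G=2-z_1z_2-z_2z_3-z_3z_4+z_1z_4,\qquad g=(z_1-z_2)(z_3-z_4).
$$

At a vertex where $(z_1,\dots,z_4)$ has at most one sign change, $G=g=0$. At every other vertex, $G=4\ge|g|$. It remains to find a maximizer of $u^Ty$ with at most one sign change.

If $p\le2$, choose the signs and labels so that $s_mb_m=|b_m|(\cos\phi_m,\sin\phi_m)$ with $0\le\phi_1\le\dots\le\phi_4<\pi$. The function $x_1\cos\phi+x_2\sin\phi$ changes sign at most once on $[0,\pi)$, which gives such a maximizer. If instead $u$ has at most two nonzero entries, take all $s_m=1$. Any two prescribed signs extend to a sequence with at most one change.

Thus $\rho=0$ in both cases. Take $\beta=\lambda/4$ and $t=\lambda/8$. The two networks are a four-cycle and a complete graph on four nodes. They lie in $\Theta(\lambda,3)$ and their nonzero couplings have size at least $\lambda/8$. By (A9), $n\ge c\lambda^{-2}e^{c\lambda}$, which gives the claim after decreasing $c$. ∎

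## A6 Minimax sample sizes under known and unknown effects

*Proof of Theorem 4.* The upper bounds follow from Theorem 1(b) with Remark 1, and from Theorem 2. When $B$ is unknown, we run them at accuracy $\epsilon/\lambda$. For graph recovery, accuracy $\alpha/3$ suffices.

For the lower bounds, fix $B\in\mathcal B(2\gamma)$ and $h\in[-\lambda/2,\lambda/2]^k$. The base network consists of $M=\lfloor k/2\rfloor$ disjoint pairs. A pair $\{i,j\}$ has exponent

$$
H(y)=J_0y_iy_j+(h_i+b_i^Tx)y_i+(h_j+b_j^Tx)y_j .
$$

Alternative $m$ replaces $H$ by $H+tg$ in pair $m$, as follows.

- If $B$ is known, take $J_0=0$, $g=y_iy_j$ and $t=3\epsilon$.
- If $B$ is unknown, take $J_0=\lambda/2$, $g=-H$ and $t=6\epsilon/\lambda\le1/2$. This multiplies two columns of $B$ by $1-t$, so the effect matrix stays in $\mathcal B(\gamma)$.

All these networks lie in $\Theta(\lambda,1)$, and each alternative changes one coupling by $3\epsilon$.

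Write $H_s=H+sg$. For any two states of the pair, $P_s(y)P_s(y')\le Ce^{-|H_s(y)-H_s(y')|}$. In both cases it follows that, for $0\le s\le t$,

$$
\operatorname{Var}_s(g)=\frac12\sum_{y,y'}P_s(y)P_s(y')\{g(y)-g(y')\}^2\le C\sum_{y\ne y'}e^{-|H(y)-H(y')|/4}. \tag{A10}
$$

Let $\mathbb P_m$ be the law of the whole experiment under alternative $m$, and $\mathbb P_0$ its law under the base network. Put $K=M^{-1}\sum_{m\ge1}\mathrm{KL}(\mathbb P_m\|\mathbb P_0)$. By (A8) and (A10), $K\le Cnt^2$ for every sequential design.

For a fixed design, draw $h$ uniformly from $[-\lambda/2,\lambda/2]^k$. Each difference $H(y)-H(y')$ is affine in $h$ and has a coefficient of size at least $c_0$. At every dose, the right side of (A10) therefore has mean at most $C/\lambda$. The doses do not depend on $h$, so some $h$ has $K\le Cnt^2/\lambda$.

Let $E_m$ be the event that $\hat J$ is within $\epsilon$ of network $m$. The events $E_0,\dots,E_M$ are disjoint and $\mathbb P_m(E_m)\ge0.9$. Hence $M^{-1}\sum_{m\ge1}\mathbb P_0(E_m)\le0.1/M$. Data processing and convexity of the binary divergence give

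$$
K\ge0.9\log(10M)-\log2\ge c\log k .
$$

Thus $n\ge ct^{-2}\log k$ for sequential designs, and $n\ge c\lambda t^{-2}\log k$ for fixed designs. The known-$B$ family with $t=\alpha$ gives the bound for graph recovery.

Only the term $\log\lambda$ remains. Take $h=0$ and a single edge whose coupling is uniform on $\{0,1,\dots,\lfloor\lambda\rfloor\}$. Given the past and the dose, a sample carries at most $2\log q$ nats about this coupling. Fano's inequality gives $2n\log q\ge0.9\log\lambda-\log2$. ∎

*Proof of Remark 2.* For each set $F$ of four nodes, choose $\alpha^F$ supported on $F$ with $B\alpha^F=0$ and $\|\alpha^F\|_1=1$. Fix a large constant $C_4$. For $h$ uniform on $[-\lambda/2,\lambda/2]^k$, we have $P(|h^T\alpha^F|\le C_4k)\le8C_4k/\lambda$. If $\lambda\ge Ck^5$, some $h$ therefore has $|h^T\alpha^F|>C_4k$ for all $F$.

For this $h$ and any dose, at most three nodes have $|h_l+b_l^Tx|\le C_4k$. Let the couplings be independent and uniform on $\{0,1\}$. By the first inequality in (A1), every other response equals $\operatorname{sign}(h_l+b_l^Tx)$ except with probability $C_0e^{-c_0(C_4-1)k}$. Each sample thus has entropy at most $C$ given its dose. Rounding $\hat J$ recovers all $\binom k2$ bits, so Fano's inequality gives $n\ge ck^2$. ∎
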